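# The Reach of Delta Learning: Sharp Limits on Extrapolating from Weak Pairs under Smooth, Strongly Concave Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

The delta learning hypothesis of Geng et al. (2025) says that preferences between weak responses can carry a model past the quality of those responses. We determine how far, in the worst case, in the following model. Responses lie in $\mathbb R^d$, and utility is smooth and strongly concave with condition number $Q$. The learner chooses pairs for a noiseless judge that cannot distinguish responses above a quality ceiling. We measure the fraction of the gap between the ceiling and the optimum that the learner recovers.

With all comparisons available, the minimax fraction is $(2+o(1))Q^{-1/4}$ as $Q\to\infty$ with $d\gg Q^{1/4}$. With a large enough polynomial budget and $d\gg\sqrt Q\log Q$, it is $(1+o(1))Q^{-1/2}$. In this regime, improving on $Q^{-1/2}$ by any fixed factor takes $\exp(\Theta(d/\sqrt Q))$ comparisons. We also construct students that start only a fraction $2Q^{-1/4}+1/(d+1)$ above the ceiling and that no learner can improve on average. The impossibility results hold even if the exact utility of every weak response is revealed on request.

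## 1 Introduction

Weak supervision need not cap the quality of a model. Geng et al. (2025) show that preferring a weak response to a weaker one can improve a language model even when imitating the weak response hurts. Their hypothesis concerns a general utility $\mu$ and has two conditions: the chosen responses have *low absolute utility*, and training nevertheless yields an *extrapolated gain* beyond them. They prove that such a gain occurs in Gaussian logistic regression, where tuning moves the student along a single ray. They also suggest that preferences among human-level outputs might train superhuman models.

This leaves open how large the gain can be. We therefore ask: if a learner may use any weak pairs and any algorithm, how far past the weak data can it be sure to get?

In this paper, we answer the question for smooth, strongly concave utilities. These have no spurious local optima, and the judge we study never misorders two weak responses. The only obstacle is that the judge saturates. As the condition number $Q$ grows, the recoverable fraction of the gap behaves as follows.

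| Supervision | Worst-case gain | Dimension | Source |
|---|---|---|---|
| The gradient as the only delta, with the best step size | $(4+o(1))\,Q^{-1}$ | $d\ge2$ | de Klerk et al. (2017) |
| A large enough polynomial number of pairs | $(1+o(1))\,Q^{-1/2}$ | $d\gg\sqrt Q\log Q$ | Theorem 3.3 |
| All pairs | $(2+o(1))\,Q^{-1/4}$ | $d\gg Q^{1/4}$ | Theorem 3.1 |

The last two rows are optimal over all algorithms, including their leading constants. The classical symmetry argument for convex bodies gives a dimension-free guarantee of only $1/(1+\sqrt Q)$, even with unlimited data. The fourth root arises because concavity, smoothness and strong concavity each force some gain, and an adversary cannot make all three contributions small at once.

## 2 A Warm-up: Averaging Two Extremes

We begin with a simple way to beat a single delta when $Q$ is large.

**Setup.** Fix a prompt and represent responses by points $y\in\mathbb R^d$. Let $\mu$ be the utility, $y^*$ its maximizer, and $\tau<\mu(y^*)$ the ceiling. Write $f=\tau-\mu$. We assume that for some $m>0$ and $L=Qm$,

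$$\frac m2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2\qquad\text{for all }x,y. \tag{1}$$

Let $D=-f(y^*)$, and let $K=\{f\le0\}$ be the set of responses at or above the ceiling. By (1),

$$B\big(y^*,\sqrt{2D/L}\big)\subseteq K\subseteq B\big(y^*,\sqrt{2D/m}\big). \tag{2}$$

Following the "performance gap recovered" of Burns et al. (2023), define

$$\operatorname{gain}(y)=\frac{\mu(y)-\tau}{\mu(y^*)-\tau}=-\frac{f(y)}D .$$

Copying a weak response, meaning one with $\mu\le\tau$, has gain at most $0$.

**One delta.** For the policy $\mathcal N(\theta,I)$, the preference loss $-\log p_\theta(y_c)+\log p_\theta(y_r)$ has gradient $-(y_c-y_r)$. Tuning on one pair therefore moves the mean along a ray. Suppose the ray starts at the ceiling, points exactly along $\nabla\mu$, and is stopped at its best point. For $d\ge2$, the worst-case gain is then $4Q/(Q+1)^2$ (de Klerk et al., 2017, Theorem 1.2 and Example 1.3).

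**Two extremes.** Instead, pick any linear feature, and average the two ceiling-level responses that have the most and the least of it. For a unit vector $u$, write

$$b_u=\arg\max_{y\in K}\langle u,y\rangle,\qquad o_u=(b_u+b_{-u})/2 .$$

**Proposition 2.1.** *For every unit vector $u$, $\operatorname{gain}(o_u)\ge Q^{-1/2}$.*

*Proof.* We have $f(b_{\pm u})=0$ and $\nabla f(b_{\pm u})=\pm\sigma_\pm u$ with $\sigma_\pm>0$. Let $a_\pm=\langle\pm u,b_{\pm u}-y^*\rangle$, and let $a$ and $\sigma$ be the averages of $a_\pm$ and $\sigma_\pm$. Put $t=a/(1+\sqrt Q)$, so that $a-t=\sqrt Q\,t$ and $m(a-t)^2=Lt^2$. By (2), $t<\sqrt{2D/L}\le a_\pm$.

Applying (1) at $y^*$ and at $b_{\pm u}$ gives

$$-D+\tfrac L2t^2\ \ge\ f(y^*\pm tu)\ \ge\ -\sigma_\pm(a_\pm-t)+\tfrac m2(a_\pm-t)^2 .$$

Hence

$$\sigma_\pm\ge\frac{D-Lt^2/2}{a_\pm-t}+\frac m2(a_\pm-t).$$

The right side is convex in $a_\pm$, so averaging yields $\sigma(a-t)\ge D$.

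The points $b_u-tu$ and $b_{-u}+tu$ have midpoint $o_u$ and are at least $2(a-t)$ apart. Their $f$-values are at most $-\sigma_\pm t+Lt^2/2$. Strong convexity now gives

$$-f(o_u)\ge\sigma t-\tfrac L2t^2+\tfrac m2(a-t)^2=\sigma t\ge D/\sqrt Q.\qquad\blacksquare$$

We will see that this rule is asymptotically optimal for polynomial budgets in high dimension, and that much larger budgets do much better.

## 3 The Reach of Delta Learning

### 3.1 Problem Setup and Notation

**Judge.** Given $y$ and $y'$, the judge reports whether $\min(\mu(y),\tau)$ is greater than, equal to, or less than $\min(\mu(y'),\tau)$. Equivalently, it compares values of $f_+=\max(f,0)$.

**Student.** The learner knows $d$ and $Q$. It receives a student response $y_0$ above the ceiling, together with radii such that

$$B(y_0,\rho_0)\subseteq K\subseteq B(y_0,\rho_1),\qquad \rho_1/\rho_0\le8Q.$$

The radii only set the scale for learners with finite budgets. Any larger fixed polynomial in place of $8Q$ gives the same theorems.

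**Learner.** The learner makes at most $N$ adaptive, possibly randomized comparisons and outputs a response. Let $\Gamma_N(d,Q)$ be the supremum over learners of the worst-case expected gain. When $N=\infty$, the learner sees the judge's answer on every pair.

Our upper bounds on $\Gamma_N$ also hold when each comparison reveals both values of $f_+$. They therefore cover any training procedure whose information about $\mu$ comes from the student, the radii and these capped scores.

### 3.2 Main Results

**Theorem 3.1 (Unlimited data).** *For all $d\ge1$ and $Q\ge1$,*

$$\max\Big\{\frac1{d+1},\ \frac2{Q^{1/4}+22}\Big\}\ \le\ \Gamma_\infty(d,Q)\ \le\ \frac1{d+1}+\frac2{Q^{1/4}} .$$

A student whose gain is below the left side can thus always be improved. Above the right side, this fails.

**Corollary 3.2 (Students beyond reach).** *Suppose $\frac1{d+1}+2Q^{-1/4}\le\gamma<1$. There are $d+1$ instances with the same capped scores, student $y_0$ and radii, such that $y_0$ has gain $\gamma$ in each, and every $y\ne y_0$ has average gain strictly below $\gamma$.*

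**Theorem 3.3 (Finite budgets).** *Let $d,Q,N\ge1$.*

1. *For $\eta\in(0,1/2)$, a budget of $\operatorname{poly}(d,\log(Q/\eta))$ comparisons guarantees gain $Q^{-1/2}-\eta$.*
2. *For every integer $1\le q\le d$, a budget of $5^{\lceil d/q\rceil}\operatorname{poly}(d,\log 2Q)$ comparisons guarantees gain $\frac13q^{-1/2}Q^{-1/4}$.*
3. *We always have $\Gamma_N(d,Q)\le32\big(Q^{-1/2}+\log(4Nd)/d\big)$.*
4. *If $Q\to\infty$ and $\log(NQ)=o(d/\sqrt Q)$, then $\Gamma_N(d,Q)\le(1+o(1))Q^{-1/2}$.*

**Corollary 3.4 (The cost of beating the square root).** *Fix $A>1$, and let $Q\to\infty$ with $d/(\sqrt Q\log Q)\to\infty$. The least $N$ with $\Gamma_N\ge AQ^{-1/2}$ satisfies $\log N=\Theta_A(d/\sqrt Q)$.*

*Proof.* Part 4 rules out $\log N=o(d/\sqrt Q)$ along any subsequence. For the upper bound, use part 2 with $q=\lfloor\sqrt Q/(9A^2)\rfloor$, and note that $\log d+\log Q=o(d/\sqrt Q)$. ∎

**Remark.** These results are consistent with Theorem 6.1 of Geng et al. Their objective on unit vectors is $\cos(\theta,\theta^*)=1-\|\theta-\theta^*\|^2/2$, the restriction to the sphere of a utility with $Q=1$. Our results describe what remains of extrapolated gain when the shape of the utility is unknown and its curvature can vary.

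## 4 The Fourth-Root Law, Provably

We use one standard optimality condition. Suppose $x$ minimizes the maximum of a compactly indexed family of convex functions, whose values and gradients are jointly continuous. Then $0$ is a convex combination of the gradients of the functions attaining the maximum at $x$ (Hiriart-Urruty & Lemaréchal, 1993).

### 4.1 What should a learner with all the data output?

**The centroid.** The judge determines $K$, which is the set of responses tied with $y_0$. By the Minkowski–Radon inequality, the centroid $z$ of $K$ satisfies $z-(K-z)/d\subseteq K$. So $z$ is a convex combination of $y^*$, with weight $1/(d+1)$, and a point of $K$. Its gain is therefore at least $1/(d+1)$. This part of the argument is classical.

**The delta center.** For the dimension-free bound, we extrapolate linearly from every ceiling-level response and keep the smallest forecast:

$$\Lambda(y)=\min_{b\in\partial K}\langle\nabla f(b),b-y\rangle .$$

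This function is concave, satisfies $\Lambda\ge-f$, and vanishes on $\partial K$. The *delta center* is a point

$$o\in\arg\min_{z\in\mathbb R^d}\ \max_{y\in K}\ \Lambda(y)\,\|y-z\| .$$

**Lemma 4.1.** *The judge determines $\Lambda$ up to a positive factor, and hence determines the set of delta centers.*

*Proof.* Suppose $f$ and $\tilde f$ induce the same judge. They have the same $K$, and outside $K$ we have $\tilde f=\phi\circ f$ for some function $\phi$. At $b\in\partial K$, both gradients are positive multiples of the outer normal $n$. Therefore

$$\frac{\|\nabla\tilde f(b)\|}{\|\nabla f(b)\|}=\lim_{t\downarrow0}\frac{\tilde f(b+tn)}{f(b+tn)}=\lim_{s\downarrow0}\frac{\phi(s)}s,$$

which does not depend on $b$. ∎

**Proposition 4.2.** *Every delta center has gain at least $2/(Q^{1/4}+22)$.*

*Proof.* The claim is immediate if $o=y^*$. Otherwise translate and rescale so that $o=0$, $\|y^*\|=1$ and $D=1$. This preserves $Q$. Let $E=-f(0)$ be the gain and let $g=\nabla f(0)$. We may assume $E\le1/11$, since $1/11>2/23$.

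*Step 1: a competing candidate.* Apply the optimality condition to the functions $z\mapsto\Lambda(y)^2\|y-z\|^2$. It shows that some maximizer $x$ of $\Lambda(y)\|y\|$ over $K$ has $\langle g,x\rangle\ge0$. Put $\lambda=\Lambda(x)$ and $k=\|x\|$. Compare $x$ with $y^*$ and with $(x+y^*)/2$. Since $\Lambda(y^*)\ge1$ and $\Lambda$ is concave,

$$\lambda k\ge1,\qquad 4\lambda k\ge(\lambda+1)\,|k-1| .$$

If $k<1$, these give $4k\ge1-k$. If $\lambda<1$, they give $4\lambda\ge1-1/k\ge1-\lambda$. In all cases, $k\ge1/5$ and $\lambda\ge1/5$.

*Step 2: one inequality.* Since $\lambda>0$, the point $x$ is interior to $K$. Choose $\rho>0$ with $b=x-\rho y^*\in\partial K$. The definition of $\Lambda$ gives $\langle\nabla f(b),y^*\rangle\le-\lambda/\rho$. Convexity gives $\langle g,y^*\rangle\le-(1-E)$.

For $0\le s\le\rho$, let $p_s=b+sy^*=x-(\rho-s)y^*$. Use (1) at $b$ to bound $f(p_s)$ from above, and at $0$ to bound it from below. The result is

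$$E\ \ge\ \Big(\frac{s\lambda}\rho-\frac{Ls^2}2\Big)+(\rho-s)(1-E)+\frac m2\|p_s\|^2 . \tag{3}$$

The three terms come from smoothness, convexity and strong convexity, respectively.

*Step 3: balancing.* Let $\theta=1-10E>0$. Taking $s=0$ in (3) gives $E>0$ and $\rho\le2E$. Hence $\|p_s\|\ge k-\rho\ge\theta k$ for every $s\in[0,\rho]$.

Let $s_*=\lambda/(L\rho)$. If $s_*>\rho$, then (3) with $s=\rho$ gives $E>\lambda/2\ge1/10$, a contradiction. So we may take $s=s_*$, which gives

$$E\ge\frac{\lambda^2}{2L\rho^2}+(\rho-s_*)(1-E)+\frac{m\theta^2k^2}2 .$$

The first term is at most $E$. Therefore $s_*/\rho\le2E/\lambda\le10E$, that is, $\rho-s_*\ge\theta\rho$. Two applications of the AM–GM inequality, with $\lambda k\ge1$, now give

$$E\ \ge\ \frac{\theta\lambda k}{\rho\sqrt Q}+\theta\rho(1-E)\ \ge\ 2\theta\sqrt{1-E}\;Q^{-1/4}\ \ge\ 2(1-11E)\,Q^{-1/4}.$$

Rearranging proves the claim. ∎

### 4.2 Why can no learner do better?

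We build utilities that agree on every weak response but peak in different places.

**Smoothing.** Both of our constructions use

$$m=Q^{-1/2},\qquad \beta=\frac{m}{1-m^2}.$$

For a convex, 1-Lipschitz function $F$ and a constant $c$, define

$$F^\beta(y)=\min_z\Big\{F(z)+\frac{\|y-z\|^2}{2\beta}\Big\},\qquad f(y)=F^\beta(y)+\frac m2\|y\|^2-c. \tag{4}$$

The Moreau envelope $F^\beta$ is convex with a $(1/\beta)$-Lipschitz gradient. So $f$ satisfies (1) with $L=m+1/\beta=Qm$. Directly from the definition,

$$F-\beta/2\le F^\beta\le F,\qquad F^\beta\ge\ell-\tfrac\beta2\|\nabla\ell\|^2\ \text{ for every affine }\ell\le F. \tag{5}$$

In both constructions the student is $y_0=0$. Appendix B.1 supplies radii that are common to all instances of a family.

**Construction.** The upper bound in Theorem 3.1 is trivial for $Q\le16$. So let $r=Q^{-1/4}<1/2$, which makes $m=r^2$. Let $v_0,\dots,v_d$ be the unit vertices of a regular simplex $S$ centered at $0$. Thus $\langle v_i,v_j\rangle=-1/d$ for $i\ne j$. Define

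$$H(y)=\operatorname{dist}(y,S)-r,\qquad \lambda=\frac r{1+1/d+r},\qquad \ell_i(y)=-\lambda\Big(\langle v_i,y\rangle+\frac1d+r\Big).$$

Let $f_i$ be given by (4) with

$$F_i=\max(H,\ell_i),\qquad c=\frac\beta2+\frac m2(1+r+\beta)^2 .$$

**The capped scores agree.** Since $\langle v_i,y\rangle\ge-1/d-\operatorname{dist}(y,S)$, we have $\ell_i\le\lambda H$. Hence $F_i=H$ where $H\ge0$, and $F_i\le0$ where $H\le0$. There are two cases.

- If $H(y)\ge\beta$, move $y$ a distance $\beta$ toward its projection on $S$, and use this point as $z$ in (4). Together with (5), this gives $F_i^\beta(y)=H(y)-\beta/2$ for every $i$.
- If $H(y)<\beta$, some $z$ within distance $\beta$ of $y$ has $H(z)\le0$. So $F_i^\beta(y)\le\beta/2$. Also $\|y\|\le1+r+\beta$, and therefore $f_i(y)\le0$ for every $i$.

Thus $(f_i)_+$ does not depend on $i$, and neither does the distribution of the learner's output.

**No response is good on average.** By symmetry, all the $f_i$ have the same depth $D$. Put $c'=c-r^2/2\ge0$. Since $F_i(v_i)=-r$, we have $D\ge r+c'$.

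The $\ell_i$ average to the constant $-\lambda(1/d+r)$. By (5) and the subadditivity of $t\mapsto t/(1+t)$, every $y$ satisfies

$$-\frac1{d+1}\sum_if_i(y)\ \le\ \frac r{d+1}+\Big[\frac{r^2}{1+r}+\frac{\beta r^2}2+\frac{r^2}2+c'\Big]. \tag{6}$$

The first term is at most $D/(d+1)$. We claim that the bracket is at most $2r(r+c')$, and hence at most $2rD$. The claim is equivalent to

$$\frac1{1+r}+\frac\beta2+\frac12+(1-2r)\frac{c'}{r^2}\le2. \tag{7}$$

For $r\le1/2$ we have $\beta\le16r^2/15$, so

$$\frac{c'}{r^2}=\frac12+\frac{r^2\beta}2+(r+\beta)+\frac{(r+\beta)^2}2\le\frac12+r+2.4r^2 .$$

The last term on the left of (7) is therefore at most $1/2+0.4r^2$. Since $1/(1+r)\le1-2r/3$, the whole left side is at most $2-2r/3+14r^2/15\le2$.

So every response has average gain at most $1/(d+1)+2r$. With Section 4.1, this proves Theorem 3.1. ∎

**Proof of Corollary 3.2.** The average of the $f_i$ is strictly convex and invariant under the symmetries of $S$. Its unique minimizer is therefore $0$. The value $E=-f_i(0)$ is the same for all $i$, and $E/D\le\gamma$ by the bound just proved.

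Now lower the ceiling by $s\ge0$, which replaces $f_i$ by $f_i-s$. The capped scores still agree, and $0$ still uniquely maximizes the average gain. Its gain becomes $(E+s)/(D+s)$, which equals $\gamma$ for a suitable $s$. ∎

## 5 Analysis of Finite Budgets

### 5.1 How much can a subexponential budget miss?

We hide the improvement in a random direction that is nearly orthogonal to every query.

**Construction.** Let $Q>1$, $\varepsilon\in(0,1]$ and $R\ge1$. For a unit vector $e$, define

$$h_e(y)=\max\{\langle n,y\rangle:\|n\|\le1,\ \langle n,e\rangle\le\varepsilon\},\qquad \ell_e(y)=-\frac{\langle e,y\rangle+\varepsilon}R .$$

Let $f_e$ be given by (4) with

$$F_e=\max(h_e-1,\ell_e),\qquad c=\frac\beta2+\frac m2(1+\beta)^2 .$$

By rotation, the depth $D$ does not depend on $e$. Since $F_e(Re)=\varepsilon R-1$,

$$D\ge D_0:=1-\varepsilon R-mR^2/2 .$$

**Lemma 5.1.** *Suppose $D_0>0$ and $e$ is uniform on the sphere. Every learner making $N$ comparisons has expected gain at most*

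$$4N\exp(-d\varepsilon^2/2)+\frac{\varepsilon/R+\beta/(2R^2)+c}{D_0}. \tag{8}$$

*Proof.* Consider the cone $C_e=\{y:|\langle e,y\rangle|\le\varepsilon\|y\|\}$. On it, $h_e(y)=\|y\|$ and $\ell_e(y)\le(\varepsilon/R)(\|y\|-1)$. So on $C_e$, the function $F_e$ equals $\|y\|-1$ outside the unit ball and is nonpositive inside it.

Moving radially keeps a point in $C_e$, so the two cases of Section 4.2 apply. For $y\in C_e$ they give

$$(f_e)_+(y)=\Big(\|y\|-1-\frac\beta2+\frac m2\|y\|^2-c\Big)_+ . \tag{9}$$

The right side does not involve $e$.

Fix the learner's randomness and run it with all scores given by the right side of (9). This produces at most $2N$ query points and an output $\hat y$, none of which depends on $e$. Let $\mathcal E$ be the event that all these query points lie in $C_e$. On $\mathcal E$, the true run is the same as this one.

For a unit vector $u$, the spherical cap bound gives $\Pr(|\langle e,u\rangle|>\varepsilon)\le2\exp(-d\varepsilon^2/2)$ (Ball, 1997). Since gain is at most $1$, the complement of $\mathcal E$ contributes at most the first term of (8).

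On $\mathcal E$, inequality (5) gives

$$-f_e(\hat y)\le\frac{\langle e,\hat y\rangle}R+\frac\varepsilon R+\frac\beta{2R^2}+c .$$

The event $\mathcal E$ is invariant under $e\mapsto-e$, so $\mathbb E[\langle e,\hat y\rangle\mathbf 1_{\mathcal E}]=0$. Dividing by $D$ and averaging over the learner's randomness proves (8). ∎

**Proof of Theorem 3.3, part 3.** Let $\varepsilon^2=2\log(4Nd)/d$ and $\delta=\max(\varepsilon,\sqrt m)$. If $\delta>1/4$, the claimed bound exceeds $1$.

Otherwise take $R=1/(4\delta)$. Then $D_0\ge23/32$, $\varepsilon/R\le4\delta^2$ and $\beta/(2R^2)+c\le1.6m$. So (8) is at most $1/d+8\delta^2$, which implies the claim. ∎

**Proof of part 4.** Let $\varepsilon^2=2\log(4NQ)/d$, which is $o(m)$ by assumption. Since $\max(1,\varepsilon/m)=o(m^{-1/2})$, we can choose $R$ with

$$R\to\infty,\qquad \varepsilon/R=o(m),\qquad R\sqrt m\to0 .$$

Then $D_0\to1$ and $c=(1+o(1))m$. The first term of (8) equals $m^2$. So (8) equals $(1+o(1))m$. ∎

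### 5.2 How does a larger budget help?

The warm-up probes $K$ along one direction. We now probe along many.

Let $V=-V$ be a finite set of unit vectors with $B(0,\varepsilon)\subseteq\operatorname{conv}V$. Let $(x,t)$ maximize $t$ subject to $x+tV\subseteq K$. Let $u$ maximize the width $\langle v,b_v-b_{-v}\rangle$ over $v\in V$, and call the maximum $w$.

**Lemma 5.2.** *The response $(3x+o_u)/4$ has gain at least $\varepsilon\,(32Q)^{-1/4}$.*

*Proof.* Let $\Delta=\operatorname{diam}K$. Then $w\ge\varepsilon\Delta$, and (2) gives $t\ge\sqrt{2D/L}$.

*Strong convexity.* The points $b_{\pm u}$ are at least $w$ apart, so $-f(o_u)\ge mw^2/8$.

*Convexity.* Since $B(x,\varepsilon t)\subseteq K$, the segment from $y^*$ to $x$ extends a further distance $\varepsilon t$ inside $K$. Hence

$$-f(x)\ge D\varepsilon t/\Delta\ge D\varepsilon^2t/w .$$

*Smoothness.* The function $\varphi(z)=\max_{v\in V}f(z+tv)$ has minimum $0$, attained at $x$, since otherwise $t$ could be increased. So there are points $x+tv_j\in\partial K$, with gradients $g_j$, and convex weights $p_j$ such that $\sum_jp_jg_j=0$.

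Average the inequalities $D\le\langle g_j,x+tv_j-y^*\rangle$ with these weights. This shows that $\langle g_j,v_j\rangle\ge D/t$ for some $j$. With $s=D/(Lt)\le t/2$, inequality (1) gives

$$f\big(x+(t-s)v_j\big)\le-\frac{D^2}{2Lt^2}.$$

The point $x$ is a convex combination of this point, with weight at least $1/2$, and $x-tv_j\in K$. Thus $-f(x)\ge D^2/(4Lt^2)$.

Combining the three bounds by convexity and weighted AM–GM,

$$-f\Big(\frac{3x+o_u}4\Big)\ge\frac12\cdot\frac{D\varepsilon^2t}w+\frac14\cdot\frac{D^2}{4Lt^2}+\frac14\cdot\frac{mw^2}8\ge\frac{\varepsilon D}{(32Q)^{1/4}}.\qquad\blacksquare$$

**Proof of Theorem 3.3, parts 1 and 2.** Appendix B.2 implements Proposition 2.1 with $\operatorname{poly}(d,\log(Q/\eta))$ comparisons and a loss of at most $\eta$ in gain. This proves part 1. It also implements Lemma 5.2 with the same loss at $|V|$ times such a cost.

For part 2, split the coordinates into $q$ blocks of size at most $\lceil d/q\rceil$. Take a $1/2$-net of the unit sphere of each block, with at most $5^{\lceil d/q\rceil}$ points. Let $V$ consist of these points and their negatives.

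Every unit vector has norm at least $q^{-1/2}$ on some block. It therefore has inner product at least $\varepsilon=7/(8\sqrt q)$ with some member of $V$, so $B(0,\varepsilon)\subseteq\operatorname{conv}V$. Since $\frac78\cdot32^{-1/4}>0.36$, Lemma 5.2 with $\eta=1/(100dQ)$ proves the claim. ∎

## 6 Related Work

**Delta learning.** Geng et al. (2025) introduced the hypothesis and proved a positive gain for one loss in Gaussian logistic regression. Later work examines which aspects of a delta matter (Lee et al., 2026), how to combine deltas (Sun et al., 2026), and biases caused by using a single pair of generators (Curci et al., 2026). We instead optimize over all pairs and all algorithms. To our knowledge, the minimax gain from a saturating judge has not been determined before.

**Exceeding weak supervision.** Brown et al. (2019) give sufficient conditions for outperforming a demonstrator with a learned reward. Following Burns et al. (2023), Charikar et al. (2024) relate a student's gain to its disagreement with its teacher. Medvedev et al. (2025) and Wu et al. (2026) analyze weak-to-strong generalization in random feature models. In that line of work, the gain comes from the student's representation or regularization. In ours, it comes from regularity of the utility.

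**Convex optimization and geometry.** Optimization from comparisons is well studied when the oracle does not saturate (Jamieson et al., 2012; Karabag et al., 2021). The closest oracle we know of appears in Appendix AL of arXiv:2612.49284, which hides the variation of a convex function below a given level. The lower bounds there concern finding a small set that contains a near-optimal point.

The bound $1/(d+1)$ is classical. So is the argument that gives $1/(1+\sqrt Q)$ from (2) at a point of maximal symmetry of $K$; see Belloni & Freund (2008) for the symmetry function. Our hard instances use three known devices: maxima with affine functions (Nemirovski & Yudin, 1983), smoothing by infimal convolution (Guzmán & Nemirovski, 2015), and hiding a random direction by concentration (Singer & Vondrák, 2015; Risteski & Li, 2016). Our contributions are the exponent $1/4$, the delta center, the two sharp constants, and the budget threshold.

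## 7 Conclusion

For smooth, strongly concave utilities, comparisons from a saturating judge always permit a gain beyond its ceiling. In high dimension and for large $Q$, the guaranteed share of the remaining gap is about $Q^{-1/2}$ with polynomially many pairs and about $2Q^{-1/4}$ with all of them. No choice of loss or data curation improves these guarantees. Going further requires a better judge or more knowledge of the utility.

## A Limitations

Our results are worst-case statements about one class of utilities, and we do not claim that language model utilities are concave. The student contributes only its response. A pretrained model with further knowledge of the utility may exceed our bounds. Our algorithms choose their own pairs and rely on exact comparisons, including ties.

We locate the budget at which $Q^{-1/2}$ is first exceeded by a constant factor, but we do not determine the whole curve beyond it. For $d\gg Q^{1/4}\log Q$, Theorem 3.3 places the value of $\log N$ needed for gain of order $Q^{-1/4}$ between $\Omega(dQ^{-1/4})$ and $O(d)$.

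## B Deferred Details

### B.1 Radii for the hard instances

Suppose $y_0$ has gain $\gamma>0$. By (1), $\|\nabla f(y_0)\|^2\le2L(1-\gamma)D$, and therefore

$$f(y_0+h)\le-D+\Big(\sqrt{(1-\gamma)D}+\sqrt{L/2}\,\|h\|\Big)^2 .$$

Since $\sqrt{1-\gamma}\le1-\gamma/2$, this and (2) show that the radii

$$\rho_0=\frac\gamma2\sqrt{2D/L},\qquad\rho_1=2\sqrt{2D/m}$$

are valid. Their ratio is $4\sqrt Q/\gamma$. By symmetry, they are the same for all instances of each hard family.

In both families, $F\ge-1$, $F(0)\le0$ and $c\ge m$. So $\gamma\ge c/(1+c)\ge m/2$, and the ratio is at most $8Q$. Lowering the ceiling, as in Corollary 3.2, only increases $\gamma$.

### B.2 Finite precision

Comparing $y$ with $y_0$ tests whether $y\in K$. We use the following result of Grötschel et al. (1988, Section 4.3); Lee et al. (2018) give a faster randomized version.

*Let $P\subset\mathbb R^n$ be a convex body with a membership oracle, lying between known concentric balls of radii $\rho\le\rho'$. Let $v$ be a unit vector and $0<\xi<\rho/2$. Then $\operatorname{poly}(n,\log(\rho'/\xi))$ queries suffice to find a point $p$ within distance $\xi$ of $P$ such that $\langle v,p\rangle\ge\max_P\langle v,\cdot\rangle-\xi$.*

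Take $\xi=\eta^2\rho_0/(10^4Q^3)$, and let $\Delta=\operatorname{diam}K\ge2\rho_0$. By (2), $D\ge m\Delta^2/8$. Within distance $\Delta$ of $K$ we have $\|\nabla f\|\le2L\Delta$, so the gain is $(16Q/\Delta)$-Lipschitz there.

**Extreme responses.** Let $b'$ be the point computed for $P=K$ and direction $v$. The gradient at $b_v$ is a positive multiple of $v$ with norm at most $L\Delta$. Thus

$$2L\Delta\xi\ge f(b')\ge-L\Delta\xi+\tfrac m2\|b'-b_v\|^2,$$

which gives $\|b'-b_v\|^2\le6Q\Delta\xi$.

**The inscribed copy of $V$.** Apply the result to $P=\{(z,s):z+sV\subseteq K\}$, maximizing $s$. This body lies between the balls of radii $\rho_0/2$ and $2\rho_1$ about $(y_0,0)$. One membership test costs $|V|$ comparisons.

If $(x',t')$ is the output, every point of $x'+tV$ is within distance $3\xi$ of $K$. Hence $\varphi(x')\le6L\Delta\xi$. The function $\varphi$ is $m$-strongly convex with minimum $0$ at $x$, so $\|x'-x\|^2\le12Q\Delta\xi$.

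**The widest direction.** Each computed width is within $2\xi$ of the true width. The selected direction therefore has width at least $w-4\xi$. This lowers the gain bound of Lemma 5.2 by at most $2\xi/\Delta$.

For either algorithm, the total loss in gain is at most

$$16Q\sqrt{12Q\xi/\Delta}+2\xi/\Delta\le\eta.\qquad\blacksquare$$
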